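# The Price of Escaping Saddle Points with Directional Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether directional hints, which are subspaces within an angle $\theta$ of the gradient, help a zeroth-order method find an approximate local minimum. For first-order stationarity, any fixed $\theta<\pi/2$ removes the dimension $d$ from the query complexity. We show that the dimension returns at saddle points, and we determine its price. For objectives with Lipschitz gradient and Hessian, in high dimension and with $\theta$ bounded away from $\pi/2$, finding an $\epsilon$-second-order stationary point takes $\widetilde\Theta(d\sin^2\theta\;\epsilon^{-3/2})$ function evaluations. The lower bound holds for randomized algorithms with exact function values, even if exponentially many hints are free. The matching algorithm does not know $\theta$, and the gradient Lipschitz constant enters its leading term only through logarithms. It rests on a curvature certificate that adversarial hints cannot falsify.

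## 1 Introduction

When an objective can only be evaluated, learning one gradient takes about $d$ evaluations. A cheap surrogate can reduce this cost by suggesting where the gradient points. Ryabchenko, Qian and Mou (2026) model such advice as a *directional hint*: a $k$-dimensional subspace revealed at each iterate. If its angle to the gradient is at most $\theta$, their method CV-ZOD reaches gradient norm $\epsilon$ in $\widetilde O((1+d\sin^2\theta)\epsilon^{-2})$ iterations. The method uses the hint as a control variate, and pays the factor $d\sin^2\theta$ to keep its gradient estimate unbiased.

If a small gradient is the only goal, this factor can be avoided. Descending along the projection of the gradient onto the hint takes $O(k\epsilon^{-2}/\cos^2\theta)$ evaluations, by the classical angle argument. But a point with a small gradient may be a saddle, and an accurate hint can make a saddle look like a minimum. Take a hidden unit vector $v$ and
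$$f(x)=\tfrac12\|x\|^2-\langle v,x\rangle^2 .$$
The hint $\mathrm{span}\{x\}$ carries no information about $v$. Yet it is within angle $\theta$ of $\nabla f(x)$ unless $|\langle v,x\rangle|>\sin(\theta/2)\|x\|$, and a random perturbation has relative overlap only about $d^{-1/2}$ with $v$. This leads to our question:

> *How many function evaluations does it take to escape saddle points with hints of angle $\theta$?*

The answer is governed by $d\sin^2\theta$, the factor that CV-ZOD pays for unbiasedness. We prove three results.

1. **Gaussian control variates (Section 3).** We turn a hint into a gradient estimate whose error is isotropic Gaussian noise, up to a negligible failure probability. Descent with this estimate finds a second-order stationary point with $\widetilde O((k+d\sin^2\theta)\epsilon^{-2})$ evaluations, for every $\theta$.

2. **An adaptive algorithm with the optimal dimension term (Section 4).** We reduce the dimension-dependent cost to $\widetilde O(d\tan^2\theta\;\epsilon^{-3/2})$, without knowing $\theta$. At any fixed angle below $\pi/2$, a saddle then costs as much as polylogarithmically many gradients, plus a dimension-free term, however ill-conditioned it is.

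3. **A matching lower bound (Section 5).** In high dimension every randomized algorithm needs $\Omega(d\sin^2\theta\;\epsilon^{-3/2})$ evaluations. With the first result, this places the threshold for dimension-free escape at $\theta\approx d^{-1/2}$, up to logarithms.

**Related work.** Earlier work on guided zeroth-order methods treats estimator quality, convex objectives or first-order stationarity (Maheswaranathan et al., 2019; Cheng et al., 2021; Ryabchenko et al., 2026; Chayti et al., 2026). We know of no second-order guarantee that benefits from hints. Without hints, second-order stationarity is reachable with $\widetilde O(d\epsilon^{-2})$ evaluations (Vlatakis-Gkaragkounis et al., 2019), and with $\widetilde O(d\epsilon^{-7/4})$ by acceleration (Zhang and Gu, 2023). The finite-difference Newton method of Doikov and Grapiglia (2023) has rate $\epsilon^{-3/2}$ with a factor $d^{3/2}$. Yin et al. (2019) show that adversarial gradient errors can create false local minima, in a model without function values. Avdiukhin and Yaroslavtsev (2021) escape saddles with compressed gradients by occasionally transmitting the accumulated error in full.

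The closest lower bound is the $\Omega(d\epsilon^{-2})$ bound of Xia and Yuan (2026) for first-order stationarity without hints. It cannot hold with hints of a fixed angle below $\pi/2$. Like their construction, ours combines a randomly rotated chain (Carmon et al., 2020) with gates that expose a link only near the preceding one. The new requirements are that each link be a saddle and that accurate hints be computable without its escape direction. We credit other techniques where they are used.

## 2 Problem setting

Let $f:\mathbb R^d\to\mathbb R$ be twice differentiable, with
$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|,\qquad f(x_1)-\inf f\le\Delta .$$
The algorithm knows $L,\rho,\Delta$ and the accuracy $\epsilon$. Set
$$\gamma=\sqrt{\rho\epsilon},\qquad \kappa=\frac L\gamma,\qquad M=\frac{\Delta\rho^2}{\gamma^3}=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},$$
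so that $\kappa M=L\Delta/\epsilon^2$. We assume $\kappa,M\ge1$. Following Nesterov and Polyak (2006), $x$ is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) if
$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\nabla^2f(x)\succeq-\gamma I .$$

**Hint generation model.** We use the interaction of Ryabchenko et al. (2026). At iteration $t$ the algorithm receives a $k$-dimensional subspace $\mathcal S_t$, evaluates $f$ exactly at points of its choice, and picks any next iterate $x_{t+1}$. The hint may depend on $f$ and on the whole past, but not on future random draws. The hints are *$\theta$-accurate* if
$$\|P_{\mathcal S_t}^\perp\nabla f(x_t)\|\le\sin\theta\,\|\nabla f(x_t)\|\qquad\text{for all }t .$$
The *cost* of a run is the number of iterations plus the number of evaluations. Our upper bounds control the cost. Our lower bound counts evaluations alone.

**Measurements.** Call a vector $w$ *accessible* if each inner product $\langle w,u\rangle$ can be computed, to any prescribed tolerance, from at most four evaluations. For unit $u,y$, a forward difference with step $\tau$ gives $\langle\nabla f(x),u\rangle$ within $L\tau/2$, and
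$$\frac{f(x+\tau u+\tau y)-f(x+\tau u)-f(x+\tau y)+f(x)}{\tau^2}$$
gives $\langle\nabla^2f(x)y,u\rangle$ within $\rho\tau$. So gradients and Hessian-vector products are accessible, as are their known multiples and shifts. For a subspace $U$, we can compute a vector of $U$ arbitrarily close to $P_Uw$ from $4\dim U$ evaluations.

**Additional notation.** The letters $c,C$ denote small and large positive absolute constants. The notation $\widetilde O$ hides powers of logarithms of $d,\kappa,M$ and of the inverse failure probability. We use the bounds of Laurent and Massart (2000): for $X\sim\chi^2_n$ and $t>0$,
$$\Pr(X\ge n+2\sqrt{nt}+2t)\le e^{-t},\qquad\Pr(X\le n-2\sqrt{nt})\le e^{-t}.\tag{1}$$
In particular, for $n\ge C\log(2/\delta)$ independent standard Gaussian vectors $u_i$, with probability at least $1-\delta$,
$$\tfrac12\|w\|\le\Big(\tfrac1n\textstyle\sum_i\langle w,u_i\rangle^2\Big)^{1/2}\le2\|w\|.\tag{2}$$

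## 3 Gaussian control variates for zeroth-order descent

Section 3.1 shows how to observe an accessible vector through Gaussian noise, at a cost proportional to the signal-to-noise ratio. Section 3.2 applies this to the part of the gradient that the hint misses.

### 3.1 Gradient estimation with Gaussian error

An unbiased estimator still lets the hints shape the law of its error. We remove this influence. The density ratio of $\mathcal N(\mu,I)$ to $\mathcal N(0,I)$ at $u$ is proportional to $e^{\langle\mu,u\rangle}$, which takes one measurement. Rejection sampling is therefore efficient for short $\mu$, and a long vector can be split into short pieces. Such splitting is also used in relative entropy coding (Flamich et al., 2020).

> **Algorithm 1: $\mathrm{Gauss}(w,\sigma,\delta)$.** Let $\iota=\log(2d/\delta)$.
>
> 1. For $\lceil C\iota\rceil$ standard Gaussian vectors $u$, measure $\langle w,u\rangle/\sigma$ within $1$. Let $\hat a$ be the root mean square of the results, and set $q=\lceil C\iota(\hat a+1)^2\rceil$.
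> 2. If $q\ge d$, measure $w$ within $\sigma\delta/2$, add $\mathcal N(0,\sigma^2I)$ noise, and return the result.
> 3. Otherwise draw $6q$ fresh standard Gaussian vectors $u$. For each, measure $a\approx\langle w,u\rangle/(\sigma\sqrt q)$ within $\delta/(32d)$, and accept $u$ with probability $\min\{1,e^{a-1}\}$.
> 4. Return $\sigma/\sqrt q$ times the sum of the first $q$ accepted vectors, or $0$ if there are fewer.

**Lemma 3.1 (Gaussian sampling).** *Let $w$ be accessible, $\sigma>0$ and $\delta\in(0,1/2]$. On an extension of the probability space there is $\xi\sim\mathcal N(0,I_d)$, independent of the past, such that with probability at least $1-\delta$, Algorithm 1 returns $w+\sigma\xi$ and uses*
$$O\big(\iota+\min\{d,\ \iota\|w\|^2/\sigma^2\}\big)$$
*evaluations.*

We say that the call *succeeds* on this event.

### 3.2 Descent scheme and a guarantee for every angle

At iteration $t$, compute $m_t$ within $\sigma$ of $P_{\mathcal S_t}\nabla f(x_t)$ and update
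$$x_{t+1}=x_t-\tfrac1L\Big(m_t+\mathrm{Gauss}\big(\nabla f(x_t)-m_t,\ \sigma,\ \tfrac1{10T}\big)\Big).\tag{3}$$
When all calls succeed, this is the perturbed gradient descent of Jin et al. (2021). The hints affect only its cost.

**Theorem 3.2.** *There are $\sigma$ and $T$, independent of $\theta$, with the following property. For $\theta$-accurate hints with $\theta\in[0,\pi/2]$, with probability at least $2/3$, a uniformly random iterate among $x_1,\dots,x_T$ is an $\epsilon$-SOSP and the cost of (3) is*
$$\widetilde O\big((k+d\sin^2\theta)\,\kappa M\big).$$

The proofs for this section are in Appendix A.

## 4 Main results: paying for the dimension once per saddle

A run may meet about $M$ saddles, and (3) pays $d\sin^2\theta$ about $\kappa$ times at each. We now remove this factor $\kappa$. The hints solve linear systems coarsely at dimension-free cost, and Algorithm 1 is applied only to the residuals. The proofs are in Appendix B.

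We first fix a guess $\vartheta\in(0,\pi/2)$ for the angle, and set
$$s=\sin\vartheta,\qquad\zeta=\frac{s\cos\vartheta}8,\qquad\epsilon_1=\frac{\zeta^2\epsilon}{16s},\qquad\eta=\min\Big\{1,\frac1{128\tan^2\vartheta}\Big\}.$$

### 4.1 Solving shifted Hessian systems from hints

Fix a point $x$ and a scale $\nu\ge\gamma$, and write
$$A=\nabla^2f(x)/\nu,\qquad B=I+A .$$
Call the situation *regular* if the hints are $\vartheta$-accurate and $\|\nabla f(x)\|\le\epsilon_1$.

Let $m(z)$ be obtained by moving to $z$, receiving a hint $\mathcal S$, and computing $P_{\mathcal S}\nabla f(z)$ within $s\epsilon_1$. Our proxy for $Ay$ is
$$h(y)=\frac{\|y\|}{\nu r}\Big(m\big(x+r\tfrac y{\|y\|}\big)-m(x)\Big),\qquad r=\frac{\zeta\gamma}{2\rho},\qquad h(0)=0 .$$
The next routine treats $B$ as positive definite until it finds evidence to the contrary, in the spirit of Carmon et al. (2017).

> **Algorithm 2: $\mathrm{Solve}(b)$, for $\|b\|=1$.** Start at $y=0$ and repeat:
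>
> 1. If $y\ne0$, measure $y^\top Ay/\|y\|^2$ within $1/8$. If the result is at most $-3/8$, stop and **report** $y$.
> 2. Let $U=\mathrm{span}\{b,y,h(y)\}$. Compute $p\in U$ within $s/16$ of $P_U(By-b)$.
> 3. If $\|p\|\le s/4$, **return** $\eta y$. Otherwise set $y\leftarrow y-p/(2\kappa)$.
>
> For other $b$, set $\mathrm{Solve}(b)=\|b\|\,\mathrm{Solve}(b/\|b\|)$ and $\mathrm{Solve}(0)=0$.

**Lemma 4.1 (Coarse solves).** *For arbitrary hints, Algorithm 2 has cost $O(k\kappa/s^2)$. It either reports $y\neq0$ with $y^\top\nabla^2f(x)y\le-\frac\nu4\|y\|^2$, or returns $y$ with $\|y\|\le4\eta\|b\|$. In the regular situation a returned $y$ satisfies*
$$\|b-By\|\le(1-\eta/4)\|b\|,$$
*and also $\|b-By\|\le8\tan\vartheta\,\|b\|$ if $\eta=1$.*

### 4.2 A curvature certificate

The hints can hide a negative eigenvector from any single solve. To expose it, we pose a problem that has no bounded approximate solution when the eigenvector exists. Let $\omega=1/32$, and consider
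$$By_j-\omega y_{j-1}=b_j\quad(j=1,\dots,J),\qquad y_0=0 .\tag{4}$$
Along an eigenvector of $B$ with eigenvalue in $[-\omega/2,\omega/2]$, this system is a Jordan block within $2^{-J}$ of singular. A random right-hand side is then out of reach. On the other hand, iterative refinement solves (4) unless Algorithm 2 reports negative curvature.

Random right-hand sides have been used to detect indefiniteness (Royer et al., 2020), and shifted inverses to compute eigenvectors (Garber et al., 2016). Here the residuals are unknown, so we pass them through Algorithm 1. Its errors only add Gaussian noise to the right-hand side, which keeps the system out of reach.

> **Algorithm 3: $\mathrm{Test}(x,\nu,\delta)$.** Let $\iota=\log\frac{2d}{\delta\cos\vartheta}$, $J=\lceil C\iota\rceil$, $N=\lceil16J/\eta\rceil$, and
> $$a_n=3\sqrt{Jd}\,(1-\eta/16)^n,\qquad\sigma_n=\tfrac\eta{16}(1-\eta/16)^n .$$
> Draw $\mathbf b^0=(b^0_1,\dots,b^0_J)\sim\mathcal N(0,I_{Jd})$. For $n=0,\dots,N$:
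>
> 1. If $\|\mathbf b^n\|>a_n$, **abort**. Otherwise, if $n=N$, **pass**.
> 2. Compute $y^n_j=\mathrm{Solve}(b^n_j)$ for $j=1,\dots,J$. If a call reports a direction, stop and **report** it.
> 3. With $y_0^n=0$, set $b_j^{n+1}=\mathrm{Gauss}\big(b^n_j-By^n_j,\ \sigma_n,\ \tfrac\delta{2NJ}\big)+\omega y^n_{j-1}$ for each $j$.

**Lemma 4.2 (Certificate).** *Let $\delta\in(0,1/2]$.*

1. *(Soundness) For arbitrary hints, if $B$ has an eigenvalue in $[-1/64,1/64]$, the test passes with probability at most $\delta$.*
2. *(Completeness) In the regular situation, with probability at least $1-\delta$, the test does not abort and has cost*
$$O\Big(\iota^3\Big(d\tan^2\vartheta+\frac{k\kappa}{\sin^2\vartheta\cos^2\vartheta}\Big)\Big).$$

### 4.3 Adaptive guarantees

> **Algorithm 4: Certified descent with guess $\vartheta$ and confidence $\delta$.** Let $\epsilon_2=\frac12\epsilon_1\cos\vartheta$ and $\delta'=\delta/(C(M+\kappa))$. Start at $x=x_1$.
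>
> 1. Receive a hint $\mathcal S$ at $x$, and compute $m\in\mathcal S$ within $\epsilon_2/4$ of $P_{\mathcal S}\nabla f(x)$. If $\|m\|>\epsilon_2$, set $x\leftarrow x-m/L$ and repeat this step.
> 2. For $i=0,1,\dots$, while $\nu_i=(65/64)^i\gamma\le L$, run $\mathrm{Test}(x,\nu_i,\delta')$. If it aborts, abort. If it reports $y$, move to the better of $x\pm\frac{\nu_i}{2\rho}\frac y{\|y\|}$ and go to step 1.
> 3. Measure $\langle\nabla f(x),u\rangle$ within $\epsilon/8$ for $\lceil C\log(2/\delta')\rceil$ standard Gaussian vectors $u$. Output $x$ if the root mean square is at most $\epsilon/4$. Otherwise abort.

Soundness does not depend on the guess. We can therefore interleave many guesses and accept the first output.

**Theorem 4.3.** *For every $\delta\in(0,1/2]$ there is an algorithm, not given $\theta$, with the following properties. For arbitrary hints, it outputs a point that is not an $\epsilon$-SOSP with probability at most $\delta$. For $\theta$-accurate hints with $\theta\in(0,\pi/2)$, with probability at least $1-\delta$ it outputs an $\epsilon$-SOSP at cost*
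$$\widetilde O\left(d\tan^2\theta\,\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}+\frac k{\sin^2\theta\cos^6\theta}\,\frac{L\Delta}{\epsilon^2}\right).$$
*Here $\widetilde O$ also hides powers of $\log(1/(\sin\theta\cos\theta))$.*

## 5 A matching lower bound

**Theorem 5.1.** *Let $\theta\in(0,\pi/2]$, $k\in[d]$, $\kappa,M\ge C$, and*
$$d\ge C\,(M+\sin^{-2}\theta)\log(2dT).$$
*Consider any randomized algorithm that uses at most $T$ iterations and at most*
$$c\,d\sin^2\theta\,\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}$$
*evaluations. There are an objective as in Section 2 and a $\theta$-accurate hint rule for which its output is an $\epsilon$-SOSP with probability at most $1/10$.*

For fixed $M$ and $\theta$, the number of hints $T$ may be exponential in $d$. The proof, in Appendix C, builds a chain of $\Omega(M)$ saddles. The hints are gradients of a surrogate that contains only the links already passed. They remain accurate until the algorithm finds a direction with overlap of order $\sin\theta$ with the next escape direction, which takes order $d\sin^2\theta$ evaluations.

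Let $Q$ be the smallest cost budget within which some algorithm finds an $\epsilon$-SOSP with probability at least $2/3$, for every objective and all $\theta$-accurate hints.

**Corollary 5.2.** *Let $\kappa,M\ge C$ and $d\ge C(M+\sin^{-2}\theta)\log(2d)$. Then*
$$Q=\widetilde\Theta\left(d\sin^2\theta\,\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\right)$$
*in each of the following regimes:*

1. *$\theta$ is bounded away from $\pi/2$, and $d\sin^4\theta\ge k\kappa$;*
2. *$\kappa$ is bounded, and $d\sin^2\theta\ge k$.*

*Proof.* Since $dM\le d^2$, the lower bound follows from Theorem 5.1 with $T=d^2$. The upper bound is Theorem 4.3 in the first regime and Theorem 3.2 in the second. ∎

## 6 Discussion and future work

The factor $d\sin^2\theta$ is avoidable for first-order stationarity and necessary for second-order stationarity. In high dimension it is paid once per saddle, up to logarithms, and the conditioning is handled by the hints.

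Two ranges remain open. For $d^{-1/2}\ll\theta\ll(k\kappa/d)^{1/4}$ and large $\kappa$, our bounds do not match. We do not know whether the factor $\sin^{-2}\theta$ can be removed from Theorem 4.3. The bounds also separate as $\theta\to\pi/2$. Finally, our algorithms use finite differences with very small steps, so noisy evaluations would need a different analysis.

## References

- D. Avdiukhin and G. Yaroslavtsev (2021). Escaping saddle points with compressed SGD. arXiv:2105.10090.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- E. M. Chayti, A. Mirrokni and M. Jaggi (2026). Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871.
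- S. Cheng, G. Wu and J. Zhu (2021). On the convergence of prior-guided zeroth-order optimization algorithms. *NeurIPS*.
- N. Doikov and G. Grapiglia (2023). First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412.
- G. Flamich, M. Havasi and J. M. Hernández-Lobato (2020). Compressing images by encoding their latent representations with relative entropy coding. *NeurIPS*.
- D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli and A. Sidford (2016). Faster eigenvector computation via shift-and-invert preconditioning. *ICML*.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade and M. Jordan (2021). On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *Journal of the ACM*.
- B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*.
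- N. Maheswaranathan, L. Metz, G. Tucker, D. Choi and J. Sohl-Dickstein (2019). Guided evolutionary strategies: augmenting random search with surrogate gradients. *ICML*.
- Y. Nesterov and B. Polyak (2006). Cubic regularization of Newton method and its global performance. *Mathematical Programming*.
- C. Royer, M. O'Neill and S. Wright (2020). A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Mathematical Programming*.
- A. Ryabchenko, J. Qian and W. Mou (2026). Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277.
- E.-V. Vlatakis-Gkaragkounis, L. Flokas and G. Piliouras (2019). Efficiently avoiding saddle points with zero order methods: no gradients required. *NeurIPS*.
- Y. Xia and X.-T. Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- D. Yin, Y. Chen, K. Ramchandran and P. Bartlett (2019). Defending against saddle point attack in Byzantine-robust distributed learning. *ICML*.
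- H. Zhang and B. Gu (2023). Faster gradient-free methods for escaping saddle points. *ICLR*.

## A Proofs for Section 3: Gaussian control variates

### A.1 Proof of Lemma 3.1

Rescale so that $\sigma=1$. By (2), with probability at least $1-\delta/4$,
$$\tfrac12\|w\|\le\hat a+1\le2\|w\|+2 .$$
Condition on such an outcome of step 1. The cost is $O(\iota+\min\{d,q\})$, which is within the claimed bound. We show that the output is within total variation distance $\delta/2$ of $\mathcal N(w,I)$. This is immediate when $q\ge d$.

Suppose $q<d$, and put $\mu=w/\sqrt q$, so that $\|\mu\|^2\le4/(C\iota)\le1/2$. Let $\varphi$ be the standard Gaussian density. An accepted vector has density proportional to $\varphi(u)\min\{1,e^{a-1}\}$. Compare this function with
$$\varphi(u)e^{\langle\mu,u\rangle-1}=Z\varphi(u-\mu),\qquad Z=e^{\|\mu\|^2/2-1}\in[e^{-1},1].$$
The map $a\mapsto\min\{1,e^{a-1}\}$ is $1$-Lipschitz. The $L^1$ distance between the two functions is therefore at most
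$$\frac\delta{32d}+\Pr_{u\sim\mathcal N(\mu,I)}\big(\langle\mu,u\rangle>1\big)\le\frac\delta{32d}+e^{-C\iota/32}\le\frac\delta{16d}.$$
After normalization, an accepted vector is within total variation distance $\delta/(16dZ)\le\delta/(4d)$ of $\mathcal N(\mu,I)$. With unlimited proposals, the output would thus be within $\delta/4$ of $\mathcal N(\sqrt q\mu,I)=\mathcal N(w,I)$.

The acceptance probability is at least $e^{-1}-1/32\ge1/3$. By Chernoff's bound, $6q$ proposals suffice except with probability $e^{-q/4}\le\delta/4$. This proves the total variation bound.

Define $w+\xi$ by a maximal coupling with the output, conditionally on the past and on step 1. On the excluded outcomes of step 1, draw $\xi$ independently. Then $\xi$ is standard Gaussian given the past, and the total failure probability is less than $\delta$. ∎

### A.2 Proof of Theorem 3.2

The argument follows the coupling analysis of Jin et al. (2021). Set
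$$n=\lceil C\kappa\log(3d\kappa M)\rceil,\qquad\bar\epsilon=\frac{\epsilon\kappa^2}{4n^2},\qquad\sigma=\frac{\bar\epsilon}{20\sqrt d},\qquad T=\Big\lceil\frac{L\Delta}{d\sigma^2}\Big\rceil,$$
and $r=n\bar\epsilon/L=L/(4\rho n)$. Then $\bar\epsilon\le\epsilon$ and $n\le T=\widetilde O(\kappa M)$.

With probability at least $0.9$ all calls succeed, and (3) agrees with
$$x_{t+1}=x_t-G_t/L,\qquad G_t=\nabla f(x_t)+\sigma\xi_t,$$
where the $\xi_t$ are independent standard Gaussian vectors. We analyze this process, continued for $2T$ steps.

**Step 1: Descent.** Smoothness gives
$$f(x_{t+1})\le f(x_t)-\tfrac1{2L}\|\nabla f(x_t)\|^2+\tfrac{\sigma^2}{2L}\|\xi_t\|^2 .$$
Summing and using $L\Delta\le Td\sigma^2$,
$$\sum_{t\le2T}\mathbb E\|\nabla f(x_t)\|^2\le4Td\sigma^2,\qquad\sum_{t\le2T}\mathbb E\|G_t\|^2\le6Td\sigma^2.\tag{5}$$
So the output has gradient norm above $\epsilon$ with probability at most $0.01$.

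Call $t\le T$ *mobile* if $\|x_{t+i}-x_t\|>r$ for some $1\le i\le n$. By Cauchy–Schwarz this implies $\sum_{i=0}^{n-1}\|G_{t+i}\|^2\ge n\bar\epsilon^2$. Each $G_t$ occurs in at most $n$ such sums. By (5), a uniformly random $t$ is mobile with probability at most $0.015$.

**Step 2: Saddles are mobile.** Condition on $x_t$, and suppose $H=\nabla^2f(x_t)$ has smallest eigenvalue below $-\gamma$, with unit eigenvector $v$. Then $v$ is an eigenvector of $I-H/L$ with eigenvalue $a=\|I-H/L\|\ge1+1/\kappa$.

Run a second copy from $x_t$, with $\xi_t$ reflected along $v$ and the same later noise. Let $D_i$ be the difference of the copies after $i$ steps. Then $D_1$ is parallel to $v$ and has norm $2\sigma|\langle\xi_t,v\rangle|/L$. If neither copy is mobile, then for $1\le i<n$,
$$D_{i+1}=(I-H/L-E_i)D_i,\qquad\|E_i\|\le\rho r/L=\tfrac1{4n}.$$
Expanding the product gives $\|D_n-a^{n-1}D_1\|\le(e^{1/4}-1)a^{n-1}\|D_1\|$. Hence $2r\ge\|D_n\|\ge\frac12a^{n-1}\|D_1\|$, which forces
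$$|\langle\xi_t,v\rangle|\le40n\sqrt d\;2^{-(n-1)/\kappa}\le\tfrac12 .$$
This has probability less than $1/2$. The copies have the same law, so $t$ is mobile with conditional probability at least $1/4$. By Step 1, the output violates the curvature condition with probability at most $0.06$.

**Step 3: Cost.** We have $\|\nabla f(x_t)-m_t\|\le\sin\theta\|\nabla f(x_t)\|+\sigma$. By Lemma 3.1 the cost is
$$\widetilde O\Big(kT+\sin^2\theta\sum_{t\le T}\|\nabla f(x_t)\|^2/\sigma^2\Big).$$
By (5), the sum is at most $40Td$ with probability at least $0.9$. The total failure probability is at most $0.1+0.01+0.06+0.1<1/3$. ∎

## B Proofs for Section 4: certified descent

### B.1 Proof of Lemma 4.1

By scaling, assume $\|b\|=1$.

**Step 1: Termination.** Let $\psi(y)=\frac12y^\top By-b^\top y$, with gradient $g=By-b$. Note that $\|B\|\le2\kappa$. If $\|p\|>s/4$, then $\langle g,p\rangle=\langle P_Ug,p\rangle\ge\frac34\|p\|^2$. The update therefore lowers $\psi$ by at least $\|p\|^2/(8\kappa)\ge s^2/(128\kappa)$.

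A reported $y$ has $y^\top Ay\le-\frac14\|y\|^2$. An iterate that is not reported has $y^\top By\ge\frac12\|y\|^2$, so
$$0\ge\psi(y)\ge\tfrac14\|y\|^2-\|y\|\ge-1 .$$
Hence $\|y\|\le4$, and there are $O(\kappa/s^2)$ rounds. Each costs $O(k)$. None of this used the accuracy of the hints.

**Step 2: Accuracy of the proxy.** From now on the situation is regular, so $\|m(z)-\nabla f(z)\|\le s\|\nabla f(z)\|+s\epsilon_1$. For unit $y$, the Lipschitz Hessian gives
$$\|\nabla f(x+ry)-\nabla f(x)-\nu rAy\|\le\rho r^2/2 .$$
Combining these bounds with $\|\nabla f(x)\|\le\epsilon_1$,
$$\|m(x+ry)-m(x)-\nu rAy\|\le s\nu r\|Ay\|+4s\epsilon_1+\rho r^2 .$$
Each of the last two terms equals $\zeta\gamma r/2$. Since $\nu\ge\gamma$, for every $y$,
$$\|h(y)-Ay\|\le s\|Ay\|+\zeta\|y\|.\tag{6}$$

**Step 3: The final residual.** At the last iterate, $\|P_Ug\|\le s/2$. Since $b,y\in U$,
$$\|P_UAy\|=\|P_Ug+b-y\|\le6,\qquad W:=\|P_U^\perp g\|=\|P_U^\perp Ay\|.$$
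Since $h(y)\in U$, we have $W\le\|h(y)-Ay\|$. So (6) gives
$$W-s\sqrt{W^2+36}\le4\zeta .$$
As a function of $W$, the left side vanishes at $6\tan\vartheta$ and has slope at least $1-s\ge\frac12\cos^2\vartheta$. Therefore $W\le6\tan\vartheta+8\zeta/\cos^2\vartheta=7\tan\vartheta$. It follows that
$$\|g\|\le8\tan\vartheta,\qquad|\langle g,b\rangle|\le\tfrac12 .$$
The returned vector $\eta y$ has residual $(1-\eta)b-\eta g$, which is $-g$ when $\eta=1$. In all cases its squared norm is at most
$$(1-\eta)^2+\eta(1-\eta)+64\eta^2\tan^2\vartheta\le1-\eta/2\le(1-\eta/4)^2.\qquad∎$$

### B.2 Proof of Lemma 4.2

With probability at least $1-\delta/2$ all calls to Algorithm 1 succeed. Then
$$b_j^{n+1}=b_j^n-By_j^n+\omega y_{j-1}^n+\sigma_n\xi_j^n.\tag{7}$$
If the test stops early, draw the remaining $\xi_j^n$ independently. In this way $\mathbf b^0$ and all the $\xi_j^n$ are independent standard Gaussian vectors, defined on every run. Bold letters denote vectors stacked over $j$.

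**Soundness.** Let $Bv=\omega\mu v$ with $\|v\|=1$ and $|\mu|\le1/2$. Define
$$Z_n=\sum_{j=1}^J\mu^{j-1}\langle v,b_j^n\rangle,\qquad\Gamma=Z_0+\sum_{n<N}\sigma_n\sum_{j=1}^J\mu^{j-1}\langle v,\xi_j^n\rangle .$$
All coefficients are fixed before the test begins. So $\Gamma$ is a centered Gaussian with variance at least $1$, whatever the hints do.

The terms of (7) that the hints control telescope:
$$\sum_{j=1}^J\mu^{j-1}\langle v,\,By_j^n-\omega y_{j-1}^n\rangle=\omega\mu^J\langle v,y_J^n\rangle .$$
Suppose that all calls succeed and the test passes. Then
$$\Gamma=Z_N+\omega\mu^J\sum_{n<N}\langle v,y_J^n\rangle .$$
Passing gives $|Z_N|\le2a_N\le2e^{-J}a_0$. With Lemma 4.1 it also gives $\|y_J^n\|\le4\eta a_n$. Since $\sum_na_n\le16a_0/\eta$,
$$|\Gamma|\le4a_02^{-J}=12\sqrt{Jd}\;2^{-J}\le\delta/2 .$$
This event has probability at most $\delta/2$.

**Completeness.** By (1), the vectors $\mathbf b^0,\boldsymbol\xi^0,\dots,\boldsymbol\xi^{N-1}$ all have norm at most $3\sqrt{Jd}$, except with probability $(N+1)e^{-2Jd}\le\delta/2$. Work on this event, and assume that all calls succeed. Put $w_j^n=b_j^n-By_j^n$. If $\|\mathbf b^n\|\le a_n$ and no direction is reported, then (7) and Lemma 4.1 give
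$$\|\mathbf b^{n+1}\|\le\|\mathbf w^n\|+\omega\|\mathbf y^n\|+\sigma_n\|\boldsymbol\xi^n\|\le\Big(1-\frac\eta4+\frac\eta8+\frac\eta{16}\Big)a_n=a_{n+1}.$$
By induction the test never aborts.

Since $1/\eta\le128/\cos^2\vartheta$, the at most $NJ$ solves cost $O(\iota^2k\kappa/(s^2\cos^2\vartheta))$. The logarithm in each call to Algorithm 1 is $O(\iota)$. For the cost of these calls there are two cases.

- If $\eta=1$, then $\|\mathbf w^n\|^2/\sigma_n^2=O(Jd\tan^2\vartheta)$ and $N=O(J)$. The calls cost $O(\iota^3(1+d\tan^2\vartheta))$ in total.
- If $\eta<1$, each call costs $O(\iota+d)$ and $N=O(J\tan^2\vartheta)$. The calls cost $O(\iota^3d\tan^2\vartheta)$ in total. ∎

### B.3 Proof of Theorem 4.3

**Step 1: Progress of Algorithm 4.** The following counts hold for arbitrary hints. A descent step has $\langle\nabla f(x),m\rangle\ge\frac34\|m\|^2$, so it lowers $f$ by at least $\epsilon_2^2/(4L)$. A move along a direction reported at scale $\nu_i$ has length $t=\nu_i/(2\rho)$. Averaging Taylor's bound over the two signs shows that it lowers $f$ by at least
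$$\frac{\nu_it^2}8-\frac{\rho t^3}6=\frac{\nu_i^3}{96\rho^2}\ge c\,(i+1)\frac\Delta M .$$
Finding that direction took $i+1$ tests. The final sweep over scales takes $O(1+\log\kappa)$ tests. Hence there are $O(M+\log\kappa)$ tests and $O(\kappa M/(s^2\cos^6\vartheta))$ descent steps in all.

**Step 2: Correctness for arbitrary hints.** Suppose $\nabla^2f(x)$ has an eigenvalue $-\lambda<-\gamma$. Since $\lambda\le L$, some scale in the sweep satisfies $\nu_i\le\lambda<\frac{65}{64}\nu_i$. At that scale $B$ has the eigenvalue $1-\lambda/\nu_i\in(-1/64,0]$. To output $x$, the algorithm would need this test to pass. By Lemma 4.2 and a union bound, some test passes wrongly with probability at most $\delta/4$.

When (2) holds in the last step of Algorithm 4, an output has $\|\nabla f(x)\|\le2(\epsilon/4+\epsilon/8)<\epsilon$. So a wrong output has probability at most $\delta/2$.

**Step 3: A valid guess.** Let the hints be $\vartheta$-accurate. Whenever the descent stops,
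$$\cos\vartheta\,\|\nabla f(x)\|\le\|P_{\mathcal S}\nabla f(x)\|\le\tfrac54\epsilon_2,$$
so every test runs in the regular situation. When (2) holds, the final root mean square is at most $2\epsilon_1+\epsilon/8\le\epsilon/4$. By Lemma 4.2 and Steps 1 and 2, with probability at least $1-\delta$ the algorithm outputs an $\epsilon$-SOSP at cost
$$O\left((M+\log\kappa)\Big(d\tan^2\vartheta+\frac{k\kappa}{\sin^2\vartheta\cos^6\vartheta}\Big)\log^3\frac{2d\kappa M}{\delta\cos\vartheta}\right).\tag{8}$$

**Step 4: Unknown angle.** For each $i\in\mathbb Z$, take a copy of Algorithm 4 with $\tan\vartheta_i=2^i$ and confidence $\delta_i=\delta/(4(1+i^2))$. Interleave the copies so that by stage $u=1,2,\dots$, copy $i$ has been allowed cost $\lfloor u/(1+i^2)\rfloor$. Return the first output. Since $\sum_i(1+i^2)^{-1}<4$, the total cost by stage $u$ is at most $4u$, and $\sum_i\delta_i\le\delta$. Step 2 now gives the first claim.

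For $i=\lceil\log_2\tan\theta\rceil$ we have $\vartheta_i\ge\theta$, $\tan\vartheta_i\le2\tan\theta$ and $\cos\vartheta_i\ge\frac12\cos\theta$. Apply Step 3 to this copy and Step 2 to the others. Multiplying (8) by $O(1+i^2)$ gives the second claim. ∎

## C Proof of Theorem 5.1

### C.1 A chain of hidden saddles

Fix nondecreasing $C^3$ functions $\Psi,\phi,p$ on $[0,\infty)$, each constant on $[6,\infty)$, such that:

- $\Psi=0$ on $[0,3]$ and $\Psi=1$ on $[4,\infty)$;
- $\phi(u)=2u$ on $[0,2]$;
- $p(u)=(u-1)_+^4$ on $[0,5]$.

Let $v_1,\dots,v_n$ be orthonormal, and let $\Pi_i$ project onto the orthogonal complement of $v_1,\dots,v_i$. For $x\in\mathbb R^d$ write
$$z_i=\langle v_i,x\rangle,\qquad u_i=z_i^2,\qquad r_i=\|\Pi_ix\|^2,$$
with the conventions $u_0=5$ and $r_0=\|x\|^2$. For constants $a,K\ge1$, define
$$g_i=a\,p(u_i)+\Psi(u_i)\phi(u_{i-1})+\Psi(u_{i-1})\big(1-\Psi(r_i)\big)\phi(u_i),$$
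$$F_j(x)=\|x\|^2-\chi(x)\sum_{i=1}^jg_i(x),\qquad\chi(x)=1-\Psi\Big(\frac{\|x\|^2}{Kn}\Big).$$
The first term of $g_i$ rewards finding $v_i$. The second prevents links from being skipped. The third creates a saddle along $v_i$ when link $i-1$ is complete and $r_i$ is small. The objective will be $F_n$, and the $F_j$ with $j<n$ will be the surrogates.

Fix $\alpha\in(0,1/2]$. For $0\le j<n$, call $x$ *$j$-blind* if
$$u_{j+1}\le\alpha^2r_j\qquad\text{and}\qquad u_l\le\frac{r_{j+1}}{8Kn}\ \text{ for all }j+2\le l\le n.\tag{9}$$

**Lemma C.1.** *There are absolute constants $a,K$ and $\ell\ge2$ such that the following hold. Call $x$ a solution if $\|\nabla F_n(x)\|\le1/\ell$ and $\nabla^2F_n(x)\succeq-I/\ell$.*

1. *For every $j$, we have $F_j(0)=0$, $F_j\ge-\ell n$, $\|\nabla^2F_j\|\le\ell$ and $\|\nabla^3F_j\|\le\ell$.*
2. *Every solution has $u_n>5$.*
3. *A $j$-blind point $x$ is not a solution. It satisfies $F_n(x)=F_{j+1}(x)$ and*
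$$\|\nabla F_n(x)-\nabla F_j(x)\|\le2\ell\alpha\|\nabla F_n(x)\|.$$

*Proof.* **Step 1: Regularity.** The first two terms of $g_i$ are functions of $(z_{i-1},z_i)$ with bounded derivatives up to order three. Each coordinate occurs for at most two indices $i$.

The third term also has dimension-free derivative bounds, and it vanishes outside the closed set
$$E_i=\{u_{i-1}\ge3,\ r_i\le4\}.$$
A point lies in at most three of these sets. Indeed, let $i$ be the smallest index with $x\in E_i$. Every $l\ge i+2$ with $x\in E_l$ contributes $u_{l-1}\ge3$ to $r_i\le4$, so there is at most one such $l$.

It follows that $\sum_{i\le j}g_i$ has value $O(n)$, gradient $O(\sqrt n)$, and second and third derivatives $O(1)$. The constants depend only on $a$. The derivative of $\chi$ of order $b\le3$ is $O((Kn)^{-b/2})$. The product rule now gives part 1 for large enough $\ell$.

The same estimates give two further bounds. The Hessian of $\sum_i(g_i-a\,p(u_i))$ has norm at most $C_1$, independently of $a$. The gradient of $\chi\sum_ig_i$ has norm at most $C_2\sqrt n$, independently of $K$. Choose $a$ with $12a^{1/3}\ge C_1+3$, then $K$ with $2\sqrt K\ge C_2+1$, and then $\ell$.

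**Step 2: Each link of a solution is on or off.** Let $x$ be a solution. If $\|x\|^2\ge Kn$, then $\|\nabla F_n(x)\|\ge(2\sqrt K-C_2)\sqrt n\ge1$. So $\|x\|^2<Kn$, and $\chi=1$ near $x$.

Suppose some $i\in[n]$ has $u_i\le5$ and $ap'(u_i)\ge1/2$. Then $u_i\ge1+(8a)^{-1/3}$ and $ap''(u_i)\ge3a^{1/3}$. Hence
$$v_i^\top\nabla^2F_n(x)v_i\le2+C_1-4u_i\,ap''(u_i)\le-1,$$
a contradiction. So each $i\in[n]$ is either *on*, meaning $u_i>5$, or *off*, meaning $u_i<3/2$ and $ap'(u_i)<1/2$.

Let $e_i$ be the indicator that $i$ is on, with $e_0=1$ and $e_{n+1}=0$. Near $x$ we have $\Psi(u_i)=e_i$ for $i\le n$. Put $u_{n+1}=r_n$, so that $r_i=u_{i+1}+\dots+u_{n+1}$, and write $F_n=H(u_1,\dots,u_{n+1})$. At $x$, for $i\le n$,
$$\partial_iH=1-ap'(u_i)-\phi'(u_i)\big[e_{i+1}+e_{i-1}(1-\Psi(r_i))\big]+\sum_{l=1}^{i-1}e_{l-1}\Psi'(r_l)\phi(u_l).\tag{10}$$
Also $\partial_{n+1}H\ge1$, and
$$\|\nabla F_n(x)\|^2=4\sum_{i=1}^{n+1}u_i(\partial_iH)^2.\tag{11}$$

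**Step 3: All links are on.** First, no $i\le n$ has $\partial_iH\le-1$. Otherwise (11) gives $|z_i|\le1/(2\ell)$. Because $F_n$ is even in $z_i$, the number $2\partial_iH$ is the average of $\partial^2_{z_i}F_n$ between $0$ and $z_i$. By part 1, this yields $v_i^\top\nabla^2F_n(x)v_i\le-2+\ell|z_i|\le-3/2$, a contradiction.

Suppose $i$ is off and $i+1$ is on. Then $r_l>5$ for all $l<i$, so the sum in (10) vanishes and $\partial_iH\le-1$. This is impossible, so the indices that are on form a prefix $\{1,\dots,j\}$, possibly empty.

Suppose $j<n$. For $i\ge j+2$ we have $\partial_iH\ge1/2$, so (11) gives $r_{j+1}\le1$. Hence $r_j<3$, while $r_l>5$ for $l<j$. The sum in (10) therefore vanishes for $i=j+1$, and $\partial_{j+1}H\le-1$. This contradiction proves part 2.

**Step 4: Blind points.** Let $x$ be $j$-blind. If $\|x\|^2>4Kn$, every $F_i$ equals $\|\cdot\|^2$ near $x$, and part 3 is clear.

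Otherwise $u_l\le1/2$ for $j+2\le l\le n$. So all $g_l$ with $l\ge j+2$ vanish near $x$, except possibly the third term of $g_{j+2}$. That term vanishes too, because $x\notin E_{j+2}$. Indeed, $u_{j+1}\ge3$ would imply $r_{j+1}\ge3u_{j+1}\ge9$ by (9), and then $r_{j+2}>4$. Thus $F_n=F_{j+1}$ near $x$.

With $z_1,\dots,z_{j+1}$ fixed, both $\chi$ and $\sum_{i\le j+1}g_i$ are nonnegative, nonincreasing functions of $r_{j+1}$. Therefore
$$\|\nabla F_n(x)\|\ge\|\Pi_{j+1}\nabla F_{j+1}(x)\|\ge2\sqrt{r_{j+1}}\ge\sqrt{r_j}.\tag{12}$$
Since $r_j\ge u_n$, part 2 and (12) show that $x$ is not a solution.

Finally, $F_j-F_{j+1}=\chi g_{j+1}$ is even in $z_{j+1}$ and vanishes on the hyperplane $z_{j+1}=0$. Its gradient thus vanishes on that hyperplane, and it is $2\ell$-Lipschitz. Hence
$$\|\nabla F_j(x)-\nabla F_{j+1}(x)\|\le2\ell|z_{j+1}|\le2\ell\alpha\sqrt{r_j}.$$
Together with (12), this proves part 3. ∎

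### C.2 Each saddle costs $\Omega(d\sin^2\theta)$ evaluations

**Step 1: Scaling.** Take
$$n=\lfloor M/\ell^6\rfloor,\qquad b=\ell^2\gamma/\rho,\qquad f(x)=\ell\gamma b^2\,F_n\big((x-x_1)/b\big).$$
By Lemma C.1, the Hessian of $f$ has norm at most $\ell^2\gamma\le L$ and is $\rho$-Lipschitz. The initial gap is at most $\ell^6n\gamma^3/\rho^2\le\Delta$. An $\epsilon$-SOSP of $f$ corresponds to a point with $\|\nabla F_n\|\le\ell^{-3}$ and $\nabla^2F_n\succeq-I/\ell$, which is a solution. So we may work with $F_n$.

Set
$$\alpha=\frac{\sin\theta}{2\ell},\qquad q=\Big\lfloor\frac{\alpha^2d}{16}\Big\rfloor .$$
The hypotheses give $1\le n\le d/2$, $q\ge1$ and $nq>c\,dM\sin^2\theta$. It suffices to rule out algorithms with fewer than $nq$ evaluations. Draw $v_1,\dots,v_n$ as a uniformly random orthonormal frame, and fix the algorithm's random seed.

**Step 2: The hint rule.** The run is in *phase* $j$ while the number of completed evaluations lies in $[jq,(j+1)q)$. Thus $0\le j<n$. In phase $j$, the proposed hint is a $k$-dimensional subspace containing $\nabla F_j(x_t)$, chosen as a fixed measurable function of that vector. If the proposal is not $\theta$-accurate, it is replaced by a subspace containing $\nabla F_n(x_t)$. This rule is always $\theta$-accurate.

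Define an *ideal run* in which the proposal is never replaced, and evaluations in phase $j$ return $F_{j+1}$. Its *points* are its iterates, its evaluation points and its output. Suppose every point of the ideal run is blind for its phase. By Lemma C.1 and induction, the real run then coincides with the ideal one, and the output is not a solution. It remains to bound the probability that some ideal point violates (9).

**Step 3: Later links.** The ideal points of phase $j$ are functions of $v_1,\dots,v_{j+1}$. Given these vectors, each $v_l$ with $l\ge j+2$ is uniform on the unit sphere of the range of $\Pi_{j+1}$, which has dimension $D\ge d/2$. We use the spherical cap bound $\Pr(|\langle v_l,e\rangle|>t)\le2e^{-Dt^2/2}$ for unit $e$ in that range. A given point thus violates the second condition of (9) with probability at most $2ne^{-d/(32Kn)}$.

**Step 4: The current link.** Condition on $v_1,\dots,v_j$, which determine the ideal run before phase $j$. Then $v=v_{j+1}$ is uniform on the unit sphere of the range of $\Pi_j$. In phase $j$ the hint at a given point does not depend on $v$. The value $F_{j+1}(x)$ depends on $v$ only through $\langle v,\Pi_jx\rangle$.

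Fix a position in the list of points of this phase, and let $x$ be the point in that position, or $0$ if the list is shorter. At most $q-1$ evaluations of the phase precede it. Apply $\Pi_j$ to those evaluation points and then to $x$, orthonormalize in order, and pad to an orthonormal system $w_1,\dots,w_q$ in the range of $\Pi_j$. Then
$$\langle v,x\rangle^2\le\|\Pi_jx\|^2\sum_{i\le q}\langle v,w_i\rangle^2 .$$

Each $w_i$ is determined by the earlier coordinates $\langle v,w_1\rangle,\dots,\langle v,w_{i-1}\rangle$. Given those coordinates, the remaining component of $v$ is rotation invariant. By induction, $(\langle v,w_i\rangle)_{i\le q}$ has the law of the first $q$ coordinates of a uniform unit vector in $\mathbb R^{d-j}$.

The sum above is therefore distributed as a ratio $X/Y$ with $X\sim\chi_q^2$ and $Y\sim\chi^2_{d-j}$. It exceeds $\alpha^2$ only if $X\ge\alpha^2d/4$ or $Y\le d/4$. By (1), the point $x$ violates the first condition of (9) with probability at most $2e^{-\alpha^2d/32}$.

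**Step 5: Combining.** There are at most $n$ phases, each with at most $T+q+1$ points. Some ideal point fails to be blind with probability at most
$$n(T+q+1)\Big(2ne^{-d/(32Kn)}+2e^{-\alpha^2d/32}\Big)\le\frac1{10},$$
by the assumption on $d$. Averaging over the seed shows that some fixed frame gives success probability at most $1/10$. ∎
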